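# Spatial Adaption for Random Functions with a Noninjective Deformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integration and $L_p$-reconstruction of one realization of $Y=m+g\cdot X(f)$ on $[0,1]^d$. The Gaussian process $X$ on $[0,1]$ satisfies the Sacks-Ylvisaker conditions. The real-valued functions $m$, $g>0$, and $f$ are unknown, and $f$ need not be injective. Let $f$ be nonconstant with Hölder smoothness $s\ge2$, let $m$ and $g$ have smoothness $s/2$, and for $d\ge2$ let $f$ be a Morse function on the cube. For $s>d$ we construct adaptive methods, randomized in the case of integration, whose errors have the same order and the same asymptotic constant as those of the best methods for known $m$, $g$, and $f$. For $s<d$ no sequence of reconstruction methods achieves even this order for all such $f$.

## 1. Introduction

Suppose that one realization of a Gaussian random function $Y$ on $D=[0,1]^d$ can be observed at $n$ sequentially chosen points. We wish to predict either $\int_DY(t)\,dt$ (*integration*) or the whole realization (*reconstruction*). Müller-Gronbach and Ritter (1998) analyze these problems for $d=1$ and

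$$Y(t)=m(t)+g(t)\cdot X(f(t)),\tag{1}$$

where $X$ behaves locally like a Brownian motion, $m$, $g$, $f$ are unknown, and $f'>0$. They estimate the local Hölder constant $\alpha=g\,|f'|^{1/2}$ and sample with a density proportional to a power of the estimate. Asymptotically this is as good as knowing $m$, $g$, and $f$.

In this paper we ask what happens if $f:D\to[0,1]$ is *not injective*. For $d=1$ the function $f$ then has folds, and the same piece of $X$ appears at several places, distorted in different ways. For $d\ge2$ formula (1) describes a layered medium, in which a rough profile $X$ is carried along the level surfaces of $f$. Someone who knows $m$, $g$, and $f$ learns $Y$ on a whole level set from a single observation. The minimal errors therefore depend on the global structure of $f$. Can they be attained without knowing it? To do so, a method has to find out which distant points lie on the same level. It must do this more precisely than the mesh of its final design, and with $o(n)$ observations.

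We show that this is possible if $f$ has smoothness $s\ge2$ with $s>d$, if $m$ and $g$ have smoothness $s/2$, and if, for $d\ge2$, the critical points of $f$ on $D$ and its faces are nondegenerate. In every dimension the errors are of order $n^{-1}$ for integration, $n^{-1/2}$ in $L_p$ with $p<\infty$, and $(\ln n/n)^{1/2}$ in $L_\infty$. We determine and attain the optimal constants. The integration method uses random numbers. For $d=1$ the result holds under the assumptions of Müller-Gronbach and Ritter (1998) with $f'>0$ replaced by "$f$ is nonconstant", so there may be infinitely many folds. The threshold $d$ for the smoothness cannot be lowered for reconstruction: if $2\le s<d$, the best order is $n^{-s/(2d)}$ up to logarithms.

Let us review related work. For $d=1$ and known $m$, $g$, and increasing $f$, optimal constants are due to Sacks and Ylvisaker (1966) for integration, and to Speckman (1979), Su and Cambanis (1993), and Müller-Gronbach and Ritter (1997) for reconstruction. Later papers treat stochastic differential equations (Hofmann, Müller-Gronbach, and Ritter (2001), Müller-Gronbach (2002)) and variable or unknown Hölder exponents (Hashorva, Lifshits, and Seleznjev (2012), Blanke and Vial (2012)). These methods exploit local smoothness. Anderes and Stein (2008) estimate invertible deformations from one realization.

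Recovery of compositions from point values is studied in the worst case for linear inner functions by Cohen, Daubechies, DeVore, Kerkyacharian, and Picard (2012) and Mayer, Ullrich, and Vybíral (2015), and for distance functions by Keiper (2017) and Beinert (2021). Juditsky, Lepski, and Tsybakov (2009) obtain rates for nonparametric compositions in white noise. We know of no earlier result on optimal constants for an unknown noninjective inner function.

Our main tool is to align two rough curves by maximizing the correlation of their increments. This idea is familiar from the correlation of well logs and from lead-lag estimation, see Hoffmann, Rosenbaum, and Yoshida (2013). Recurring patches of one signal are also used for super-resolution, see Glasner, Bagon, and Irani (2009).

Section 2 lists the assumptions and Section 3 describes the method. The results are stated in Section 4 and proved in Sections 5 and 6.

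## 2. Smoothness Assumptions

Let $X$ be a zero mean Gaussian process on $[0,1]$ with continuous paths and covariance kernel $R$. Let $H(R)$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|_R$. We impose the Sacks-Ylvisaker conditions.

(A) *$R$ is continuous. On each of the open triangles $x<x'$ and $x>x'$ its partial derivatives up to order two are continuous and extend continuously to the closure.*

(B) *$R^{(1,0)}(x-,x)-R^{(1,0)}(x+,x)=1$.*

(C) *The functions $R^{(2,0)}(x+,\cdot)$ form a bounded subset of $H(R)$.*

Let $\mathrm{Lip}(s)$ consist of the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. For some $s\ge2$ we assume the following.

(D) *$m\in\mathrm{Lip}(s/2)$.*

(E) *$g\in\mathrm{Lip}(s/2)$ and $g>0$.*

(F) *$f\in\mathrm{Lip}(s)$ is nonconstant and $f(D)\subset[0,1]$.*

(G) *If $d\ge2$, then $f$ is a Morse function on the cube.*

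Condition (G) means that $f$ is twice continuously differentiable and has the following property. Let $t$ be a critical point of the restriction of $f$ to an open face of $D$ of any dimension $0,\dots,d$. Then the Hessian of this restriction at $t$ is nonsingular, and the partial derivatives of $f$ in the remaining coordinate directions are nonzero at $t$. By Sard's theorem, almost every linear perturbation of a twice continuously differentiable function satisfies (G).

The critical values of $f$ and of its restrictions to faces form a closed null set. For all other $x\in[0,1]$ and $1\le p<\infty$ put

$$\beta_p(x)=\Big(\int_{f^{-1}(x)}\frac{g^p}{|\nabla f|}\,d\mathcal H^{d-1}\Big)^{1/p}.\tag{2}$$

For $d=1$ the integral is a sum. For every $x$ let $\beta_\infty(x)$ be the maximum of $g$ on $f^{-1}(x)$, or zero if this set is empty. The function $\beta_\infty$ is upper semicontinuous. By the implicit function theorem, every $\beta_p$ is continuous outside the above null set. For $\psi\ge0$ and $p<\infty$ the coarea formula gives

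$$\int_{\{\nabla f\ne0\}}\psi(f(t))\,g^p(t)\,dt=\int_0^1\psi(x)\,\beta_p^p(x)\,dx.\tag{3}$$

## 3. The Adaptive Method

A method $\widehat Y_n$ observes $Y$ at no more than $n$ points, each depending measurably on the earlier observations. It returns a number or a bounded measurable function. A randomized method may also use random numbers that are independent of $Y$. The errors are

$$e_q(\widehat Y_n,L_p)=\big(E\|Y-\widehat Y_n\|_p^q\big)^{1/q},\qquad e_2(\widehat Y_n,\mathrm{Int})=\Big(E\Big|\int_DY-\widehat Y_n\Big|^2\Big)^{1/2}.$$

Let $s>d$. Our method depends only on $n$, $d$, $s$, and $p$, where $p=1$ for integration. Put $\lambda=(1/2+1/p)^{-1}$ and

$$\ell=\lceil\ln n\rceil,\qquad L=\ell^4,\qquad \eta=n^{-1}\ell^{-4},\qquad \delta=\min\big(1/3,(s-d)/(2d)\big),$$

$$r_0=2^{-\lceil\sqrt\ell\,\rceil},\qquad r_1=r_0^3,\qquad r_2=r_1^{2d+1}.$$

Thus $1/r_0$ grows faster than all powers of $\ell$ and more slowly than all positive powers of $n$.

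**Removing the boundary.** Define $\chi:\mathbb R^d\to D$ by $\chi(t)_i=\sin^2(\pi t_i/2)$. In this section and in the proofs of all upper bounds we replace $Y,m,g,f$ by their compositions with $\chi$. Smoothness is preserved, and $Y$ can now be observed on all of $\mathbb R^d$. Integrals over $D$, including the one in (3), acquire the weight $\varrho=|\det\chi'|$, which is a Lipschitz continuous probability density.

For $d\ge2$, condition (G) implies that all critical points of the new function $f$ are nondegenerate. Hence

$$|\{t\in D:|\nabla f(t)|\le u\}|\le c\,u^d.\tag{4}$$

In particular, the bound $c\,u^{d-1}$ holds for every $d\ge1$.

We use three subroutines.

**Local smoothness.** For a coordinate vector $\mathbf e$ and $v\ne0$ let

$$\zeta(t,\mathbf e,v)=|v|^{-1/2}\Big(Y\big(t+\tfrac iLv\mathbf e\big)-Y\big(t+\tfrac{i-1}Lv\mathbf e\big)\Big)_{i=1}^L\in\mathbb R^L.\tag{5}$$

Let $A(t)=\max_{\mathbf e}|\zeta(t,\mathbf e,n^{-2})|^2$, with the Euclidean norm, and let $\mathbf e(t)$ attain the maximum. With a point $z$ we associate

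$$y(u)=Y(z+u\,\mathbf e(z)),\qquad \phi(u)=f(z+u\,\mathbf e(z)).$$

**Matching $t$ against $(z,W)$.** This routine looks for $u\in[-W,W]$ with $\phi(u)=f(t)$. Start with $w=W$ and $V=[-W,W]$. In each round put $v=wA(z)/(\ell A(t))$, and maximize the cosine of the angle between

$$\zeta(t,\mathbf e(t),v)\qquad\text{and}\qquad\zeta(z+u\,\mathbf e(z),\mathbf e(z),v').$$

Here $u$ runs through a minimal $w\ell^{-12}$-net in $V$, and $v'$ runs through the multiples of $w\ell^{-12}$ with $w\ell^{-2}\le|v'|\le w/8$. With the maximizing $u$, replace $V$ by $[u-w/2,u+w/2]\cap[-W,W]$ and then halve $w$.

The first round with $w\le n^{-8}$ is the last one, and its $u$ is returned. The matching *succeeds* if the maximal cosine in this round is at least $1/2$. It takes $O(\ell^{29})$ observations.

**Transfer from $(z,W)$ to a cube $Q$ with tolerance $\tau$.** If $\phi$ is strictly monotone on $[-W,W]$ and its range contains $f(Q)$, then on $Q$

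$$Y=a+b\cdot y(\sigma),\qquad\sigma=\phi^{-1}\circ f,\qquad b=\frac g{g(z+\sigma\mathbf e(z))},\qquad a=m-b\cdot m(z+\sigma\mathbf e(z)).\tag{6}$$

We estimate the smooth functions $\sigma$, $a$, and $b$. Divide $Q$ into $k^d$ equal subcubes, where $k=\lceil(A(z)W/\tau)^{1/s}\rceil$. In each of them take an equidistant tensor grid with $\lceil s\rceil^d$ nodes.

For a node $t$ let $t'$ maximize $|Y(t')-Y(t)|$ among the points $t+(i/L)n^{-4}\mathbf e(t)$, $1\le i\le L$. Match $t$ and $t'$ against $(z,W)$, with results $u$ and $u'$, and put

$$\widehat\sigma(t)=u,\qquad\widehat b(t)=\frac{Y(t')-Y(t)}{y(u')-y(u)},\qquad\widehat a(t)=Y(t)-\widehat b(t)\,y(u).$$

Extend these values by tensor product polynomial interpolation on each subcube, and truncate $\widehat\sigma$ at $\pm W$.

The method itself has three steps.

**Step 1: near the critical points.** Divide $D$ into cubes of side $r_0$. A cube with center $z$ and side $r$ is *steep* if $A(z)\ge\ell^{12}r$. A cube that is not steep is *flat* if $\ell^{12}r^2\le\eta$. Otherwise it is divided into $2^d$ cubes, which are examined in turn. Let $D_*$ be the union of the steep cubes of side $r_0$.

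On a flat cube put $\widehat Y=Y(z)$. For a steep cube of side $r<r_0$ put $W=2dr$ and perform the transfer from $(z,W)$ with tolerance $\eta$. Let $\widehat y$ be the piecewise linear interpolant of $y$ at $\lceil A(z)W/\eta\rceil+1$ equidistant points of $[-W,W]$, and put $\widehat Y=\widehat a+\widehat b\cdot\widehat y(\widehat\sigma)$. This defines $\widehat Y$ outside $D_*$.

**Step 2: identifying levels.** Divide $D_*$ into cubes of side $r_1$. Let $z_1,\dots,z_J$ be their centers, let $y_j,\phi_j$ be the associated functions, and put $W_1=2dr_1$. Divide $D_*$ also into *small cubes* of side $r_2$.

Match the center of each small cube $Q$ against $(z_1,W_1),\dots,(z_J,W_1)$, and assign $Q$ to the first $j$ for which this succeeds. Then perform the transfer from $(z_j,2W_1)$ to $Q$ with tolerance $n^{-1-\delta}$.

Let $D_j$ be the union of the small cubes assigned to $j$. Indices with $D_j=\emptyset$ are omitted from all sums. Let $U_j$ be the union, over the small cubes $Q\subset D_j$, of the smallest closed intervals containing $\widehat\sigma(Q)$. Write $\|\cdot\|_{p,j}$ for the $L_p$-norm on $D_j$ with weight $\varrho+r_0$, and put

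$$\omega_j=\|\widehat b\|_{p,j}\,\big(A(z_j)\,|U_j|\big)^{1/2},\qquad S=\sum_j\omega_j^\lambda.$$

**Step 3 for reconstruction.** Let

$$n_j=(1-3/\ell)\,n\,\omega_j^\lambda/S,\qquad h_j=|U_j|/n_j.\tag{7}$$

Observe $y_j$ at the points of $h_j\mathbb Z$ within distance $h_j$ of $U_j$, and let $\widehat y_j$ be the piecewise linear interpolant. On $D_j$ put $\widehat Y=\widehat a+\widehat b\cdot\widehat y_j(\widehat\sigma)$. We denote this method by $\widehat Y_n^p$.

**Step 3 for integration.** We combine randomly shifted grids (Cranley and Patterson (1976)) with a control variate. Divide an interval $I$ into $K$ equal cells, and let $\Pi\psi$ be the corresponding piecewise linear interpolant of a function $\psi$. In each cell take $K$ points with spacing $|I|/K^2$. Their offset is uniform on $[0,|I|/K^2]$, independently for different cells. Let $\mathcal R_{I,K}(\psi)$ be the mean of $\Pi\psi$ over $I$ plus the average of $\psi-\Pi\psi$ over these $K^2$ points. This is an unbiased estimate of the mean of $\psi$ over $I$.

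Let $\mu_j$ be the image under $\widehat\sigma$ of the measure $\widehat b\varrho\,dt$ on $D_j$. Put $\Delta=n^{-2/3}$, and let $B$ run through the cells of the lattice $\Delta\mathbb Z$ with $\mu_j(B)>0$. Define

$$\omega_{j,B}=\mu_j(B)\,(A(z_j)\Delta)^{1/2},\qquad S'=\sum_{j,B}\omega_{j,B}^{2/3},\qquad K_{j,B}=\Big\lceil\big((1-3/\ell)\,n\,\omega_{j,B}^{2/3}/S'+n^{1/4}\big)^{1/2}\Big\rceil.$$

Let $T_j$ be the nondecreasing map that sends $\mu_j$ to the measure with constant density $\mu_j(B)/\Delta$ on each $B$. Put $Y^\circ=\widehat a+\widehat b\cdot y_j(T_j(\widehat\sigma))$ on $D_j$ and $Y^\circ=\widehat Y$ outside $D_*$. Then

$$\int_DY^\circ\varrho=\int_{D\setminus D_*}\widehat Y\varrho+\int_{D_*}\widehat a\varrho+\sum_{j,B}\mu_j(B)\cdot\frac1\Delta\int_By_j.\tag{8}$$

The method $\widehat Y_n^{\mathrm{Int}}$ replaces the means of $y_j$ in (8) by independent estimates $\mathcal R_{B,K_{j,B}}(y_j)$. It then adds the average of $Y-Y^\circ$ over $\lfloor n/\ell\rfloor$ further independent points with density $\varrho$.

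Ties are always broken by a fixed rule. Both methods return zero if an operation is undefined, if an $(n+1)$-st observation is requested, or if the result exceeds $n$ in absolute value somewhere.

## 4. Results and Remarks

We write $a_n\approx b_n$ if $a_n/b_n\to1$. Let $c_p$ be the $p$-th absolute moment of the standard normal distribution, and put

$$\kappa_p=\Big(c_p\int_0^1(u(1-u))^{p/2}\,du\Big)^{1/p},\qquad1\le p<\infty.$$

We use the notation $\|\cdot\|_\lambda$ also for $\lambda<1$.

**Theorem 1.** *Let $Y$ be given by (1), and assume (A)–(G) with $s\ge2$ and $s>d$. With $\lambda=(1/2+1/p)^{-1}$,*

$$\begin{aligned}
e_2(\widehat Y_n^{\mathrm{Int}},\mathrm{Int})&\approx12^{-1/2}\,\|\beta_1\|_{2/3}\cdot n^{-1},\\
e_p(\widehat Y_n^p,L_p)&\approx\kappa_p\,\|\beta_p\|_\lambda\cdot n^{-1/2},&&1\le p<\infty,\\
e_q(\widehat Y_n^\infty,L_\infty)&\approx2^{-1/2}\,\|\beta_\infty\|_2\cdot(\ln n/n)^{1/2},&&1\le q<\infty.
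\end{aligned}$$

*The right-hand sides are asymptotic lower bounds for every sequence of methods, including randomized methods and methods that depend on $R$, $m$, $g$, and $f$. These lower bounds do not require $s>d$.*

**Theorem 2.** *Let $2\le s\le d$.*

(i) *There are a sequence of methods $\widehat Y_n$ and a constant $C=C(d)$ such that, for every $Y$ satisfying (A)–(G) and every $1\le q<\infty$,*
$$e_q(\widehat Y_n,L_\infty)=O\big(n^{-s/(2d)}(\ln n)^C\big).$$

(ii) *Let $X$ satisfy (A)–(C), and let $m=0$ and $g=1$. For every sequence of possibly randomized methods $\widehat Y_n$ there is a function $f$ satisfying (F) and (G) such that, for infinitely many $n$,*
$$e_1(\widehat Y_n,L_1)\ge n^{-s/(2d)}(\ln n)^{-4}.$$

**Corollary 1.** *Let $s\ge2$, $s\ne d$, and $1\le p\le\infty$. A single sequence of methods for $L_p$-reconstruction can be asymptotically optimal for all $Y$ satisfying (A)–(G), with errors measured as in Theorem 1, if and only if $s>d$.*

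*Remark 1.* Let $d=1$. A change of variables gives

$$\|\alpha\|_\lambda^\lambda=\int_0^1\sum_{f(t)=x}\big(g(t)\,|f'(t)|^{-1/p}\big)^\lambda\,dx,$$

while $\beta_p(x)$ is the $\ell_p$-norm of the numbers in parentheses. Since $\lambda<p$, we have $\|\beta_p\|_\lambda\le\|\alpha\|_\lambda$, with equality exactly for monotone $f$. For $f'>0$ we thus recover the constants of Müller-Gronbach and Ritter (1998), and every fold makes the optimal constant strictly smaller than their formula. For example, if $g=1$ and $f(t)=\sin^2(k\pi t/2)$ with $k\in\mathbb N$, then $\|\beta_p\|_\lambda=k^{-1/2}\|\alpha\|_\lambda$.

These authors conjecture that their two-stage method is asymptotically optimal for $p=\infty$ as well. Theorem 1 shows that the conjectured constant is attainable, but by a different method.

*Remark 2.* For $d\ge2$ the field $Y$ has Hölder exponent $1/2$ in quadratic mean, and no more. The same is true for the isotropic Wiener field. Its minimal errors are of order $n^{-1/2-1/(2d)}$ for integration and $n^{-1/(2d)}$ for $L_2$-reconstruction, see Wasilkowski (1994). Under the assumptions of Theorem 1 the layers remove the dimension from the exponents, although their shape is unknown.

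*Remark 3.* The results are asymptotic and require exact observations. The powers of $\ell$ are chosen to keep the proofs short, and we make no claim for moderate $n$. We leave open whether the optimal constants are attainable for $s=d$, whether (G) can be dropped, and whether random numbers are needed for integration.

## 5. Proof of Theorem 1

Positive constants $c$ may depend on $R,m,g,f,d,s,p,q$, and $n$ is always sufficiently large. All $o(1)$ terms are bounded by deterministic null sequences, uniformly in the points, cubes, and indices involved. Note that $r_0$, $r_1$, and $r_2$ are of the form $n^{o(1)}$.

### 5.1. Preliminary estimates

By (A) and (B), the mixed derivative of $R$ is the sum of Lebesgue measure on the diagonal and a bounded function, cf. Müller-Gronbach and Ritter (1998, proof of Lemma 1). Hence

$$\Big|E\Big(\int\varphi\,dX\int\psi\,dX\Big)-\int\varphi\psi\Big|\le c\,\|\varphi\|_1\|\psi\|_1\tag{9}$$

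for step functions, and by continuity for all $\varphi,\psi\in L_2$.

Let $\xi(x,x')\in\mathbb R^L$ consist of the increments of $X$ over $L$ equal steps from $x$ to $x'$, divided by $|x'-x|^{1/2}$. We allow $x'<x$. For an interval $I$ with $K$ equal cells put

$$N^p_{I,K}(\psi)=|I|^{-1/p}\,\|\psi-\Pi\psi\|_{L_p(I)},$$

and let $N^{\mathrm{Int}}_{I,K}(\psi)$ be the standard deviation of $\mathcal R_{I,K}(\psi)$ for fixed $\psi$. These seminorms vanish on constants, are bounded by $2\|\psi\|_\infty$, and are invariant under affine changes of the variable. By independence of the offsets, $N^{\mathrm{Int}}_{I,K}(\psi)\le2K^{-1/2}\|\psi\|_\infty$. Put $\kappa_\infty=(\ln n/2)^{1/2}$.

The following estimates hold simultaneously for all intervals, so they also apply to intervals chosen from the data.

**Lemma 1.** *There is an event $\Omega_n$ with probability at least $1-\exp(-\ell^2/c)$ on which (a)–(c) hold.*

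(a) *$\|X\|_\infty\le\ell$, and $|X(x)-X(x')|\le\ell\,(|x-x'|+n^{-30})^{1/2}$ for all $x,x'$.*

(b) *If $n^{-12}\le|x-x'|\le\ell^{-2}$, then $\big||\xi(x,x')|-1\big|\le1/\ell$. Two such vectors $\xi,\xi'$ that belong to disjoint intervals satisfy $|\langle\xi,\xi'\rangle|\le1/\ell$.*

(c) *If $n^{-2}\le|I|\le n^{-1/2}$, $n^{1/8}\le K\le n$, and $p<\infty$, then*
$$N^p_{I,K}(X)\le(1+1/\ell)\,\kappa_p\,(|I|/K)^{1/2},\qquad N^{\mathrm{Int}}_{I,K}(X)\le(1+1/\ell)\,(|I|/12)^{1/2}K^{-2}.$$

*Moreover, for fixed $0<\varepsilon<1/10$, the following holds with probability at least $1-n^{-\varepsilon}$.*

(d) *If $n^{-1-\varepsilon}\le|I|/K\le n^{-1+\varepsilon}$, then $N^\infty_{I,K}(X)\le(1+10\varepsilon)\,\kappa_\infty\,(|I|/K)^{1/2}$.*

*Proof.* We use Gaussian concentration, see Ledoux (2001). Let a seminorm $N$ be a supremum of absolute values of linear functionals of $X$ with variances at most $v$. Then

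$$P(|N-EN|>u)\le2\exp(-u^2/(2v)),\qquad\operatorname{Var}N\le v.$$

We call $v$ a weak variance of $N$.

The process $(X(x)-X(x'))/(|x-x'|+n^{-30})^{1/2}$ has bounded variance. By Dudley's entropy bound its expected supremum is at most $c\sqrt\ell$. The same holds for $X$, and (a) follows.

For (b) and (c) we take a union bound over endpoints in $n^{-30}\mathbb Z$ and over $K$. By (a), shrinking an interval to such endpoints changes the quantities concerned by $o(1/\ell)$ after normalization. It therefore suffices to treat fixed intervals, with some room in the constants.

In (b), by (9), the covariance matrix of $(\xi,\xi')$ differs from $1/L$ times the identity by at most $c\,(\ell L)^{-2}$ in each entry. Thus $|\xi|$ and $|\xi\pm\xi'|/\sqrt2$ have second moments $1+O(\ell^{-2})$ and weak variances $c/L$. They lie within $1/(10\ell)$ of one, except with probability $\exp(-\ell^2/c)$. Polarization gives (b).

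In (c), by (9), the interpolation error at a point $x$ of a cell $[x_-,x_+]$ has variance

$$(1+O(x_+-x_-))\cdot(x-x_-)(x_+-x)/(x_+-x_-).$$

Hence $EN^p_{I,K}(X)\le(1+c|I|)\,\kappa_p(|I|/K)^{1/2}$. Let $\psi$ have norm one in the dual of $L_p$, for normalized Lebesgue measure on $I$, and let $\psi_i$ be the integral of $|\psi|$ over the $i$-th cell. Then $\psi_i\le K^{-1/p}$ and $\sum\psi_i\le1$. The pairing of $\psi$ with $X-\Pi X$ equals $\int\varphi\,dX$, where $|\varphi|\le\psi_i$ on the $i$-th cell. This gives the weak variance $c\,(|I|/K)K^{-1/p}$.

For every offset, the $i$-th cell contributes $\int\varphi_i\,dX$ to the error of $\mathcal R_{I,K}(X)$. Here $\varphi_i$ is a sawtooth function on this cell, with values uniformly distributed between $\pm1/(2K^2)$. Thus $\|\varphi_i\|_2^2=|I|/(12K^5)$. The square of $N^{\mathrm{Int}}_{I,K}(X)$ is the mean of $\sum_i(\int\varphi_i\,dX)^2$ over the offsets. By (9) its expectation is at most $(1+c|I|)\,|I|/(12K^4)$. Since the cells do not overlap, the seminorm has weak variance $c\,|I|K^{-5}$. Now (c) follows from $K\ge n^{1/8}$.

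In (d) we may take $K=1$. Round the endpoints of $I$ and the evaluation point to a grid of mesh $n^{-1-2\varepsilon}$. By (a) this changes the interpolation error by $o(|I|^{1/2})$. There remain at most $c\,n^{1+8\varepsilon}$ normal variables, with variances at most $(1+o(1))|I|/4$. Each exceeds $(1+5\varepsilon)\kappa_\infty|I|^{1/2}$ in absolute value with probability at most $n^{-1-10\varepsilon}$. □

### 5.2. Matching and transfer

In Sections 5.2–5.5 we fix a realization in $\Omega_n$. Put $\gamma(t)=\max_i|\partial_if(t)|$.

**Lemma 2.** *Let $\gamma_0=|\partial_{\mathbf e}f(t)|\ge1/n$ and $n^{-10}\le|v|\le\ell^{-10}\gamma_0$. Then Lemma 1(b) applies to $\xi=\xi(f(t),f(t+v\mathbf e))$, and*

$$\big|\zeta(t,\mathbf e,v)-g(t)\,\gamma_0^{1/2}\,\xi\big|\le c\,\ell^{-2}\gamma_0^{1/2}.$$

*Moreover $A\le c$. If $\max(A(t),\gamma(t))\ge n^{-3/4}$, then*

$$A(t)=(1+o(1))\,g^2(t)\,\gamma(t),\qquad|\partial_{\mathbf e(t)}f(t)|=(1+o(1))\,\gamma(t).\tag{10}$$

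*Proof.* We have $|f(t+v\mathbf e)-f(t)|=\gamma_0|v|\,(1+O(\ell^{-10}))$. On the segment, $f$ differs from its chord by at most $cv^2$, and $m$ and $g$ vary by at most $c|v|$. By Lemma 1(a), each increment of $Y$ in (5) differs by at most $c\ell|v|$ from $g(t)$ times the corresponding increment of $X$. The first claim follows from $\sqrt L\,\ell\,|v|^{1/2}\le\ell^{-2}\gamma_0^{1/2}$.

If $\gamma_0<1/n$, then Lemma 1(a) gives $|\zeta(t,\mathbf e,n^{-2})|^2\le c\ell^2/n$. Together with the first claim for $v=n^{-2}$ this proves the rest. □

We call $(z,W)$ a *probe* if $A(z)\ge n^{-3/4}$ and $1/n\le W\le\ell^{-11}A(z)$. Then $\phi$ is strictly monotone on $[-2W,2W]$, and on this interval

$$|\phi'|=(1+o(1))\,\gamma(z),\qquad|y(u)-y(u')|\le c\,\ell\,\big(\gamma(z)|u-u'|+n^{-30}\big)^{1/2}.\tag{11}$$

The variation of $m$ and $g$ is absorbed here because $|u-u'|\le\gamma(z)$. The last bound is concave in $|u-u'|$, so it also holds for piecewise linear interpolants of $y$.

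A point $t$ is *admissible* for the probe if $A(t)\ge n^{-3/4}$ and $A(z)W\le\ell^{-11}A(t)^2$.

**Lemma 3.** *Let an admissible point $t$ be matched against a probe $(z,W)$, with result $u$.*

(a) *If the matching succeeds, then $|\phi(u)-f(t)|\le c\,n^{-8}$.*

(b) *If $f(t)=\phi(u^*)$ with $|u^*|\le W$, then it succeeds and $|u-u^*|\le n^{-8}$.*

*Proof.* In each round $n^{-10}\le v\le\ell^{-12}A(t)$ and $n^{-10}\le|v'|\le\ell^{-11}A(z)$. So Lemma 2 applies to all vectors that are compared. The interval between $f(t)$ and $f(t+v\mathbf e(t))$ has a length $\rho$ of exact order $\gamma(z)w/\ell$. If a pair $(u,v')$ has cosine at least $1/2$, then by Lemma 1(b) this interval meets the interval between $\phi(u)$ and $\phi(u+v')$. Consequently

$$|\phi(u)-f(t)|\le(1/8+o(1))\,\gamma(z)\,w.$$

This proves (a). In case (b) it also gives $|u-u^*|\le w/2$.

By induction it remains to show that $u^*\in V$ implies a maximal cosine of at least $1/2$. Define $v^*$ by $\phi(u^*+v^*)=f(t+v\mathbf e(t))$. Then $|v^*|$ is of exact order $w/\ell$, so one of the pairs $(u,v')$ lies within $c\,w\ell^{-12}$ of $(u^*,v^*)$. For this pair the endpoints of the two intervals differ by at most $c\rho\ell^{-11}$. By Lemma 1(a) the two vectors $\xi$ differ by at most $c\sqrt L\,\ell\cdot\ell^{-11/2}=o(1)$. Hence the cosine is $1-o(1)$. □

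A probe *serves* a cube $Q$ of side $r\in[1/n,W]$ if every point $t$ of the concentric cube $2Q$ of side $2r$ is admissible and satisfies $f(t)\in\phi([-W,W])$.

**Lemma 4.** *Let $(z,W)$ serve $Q$, and let $n^{-4/3}\le\tau\le1$. The transfer with tolerance $\tau$ uses at most $c\,\ell^{29}(1+(A(z)W/\tau)^{d/s})$ observations. On $Q$,*

$$\gamma(z)\,|\widehat\sigma-\sigma|\le c\,\tau,\qquad|\widehat a-a|+|\widehat b-b|\le c\,\tau^{1/2},\qquad|Y-\widehat a-\widehat b\cdot y(\widehat\sigma)|\le c\,\ell\,\tau^{1/2}.$$

*Proof.* The number of observations is clear from the construction. Consider a node $t$. Lemma 2 with $v=n^{-4}$ yields

$$|Y(t')-Y(t)|\ge n^{-2-3/8}/(c\ell^2)\ge n^{-5/2}.$$

By Lemma 3, $u$ and $u'$ lie within $n^{-8}$ of $\sigma(t)$ and $\sigma(t')$. On $2Q$ the functions $a$ and $b$ have Lipschitz constants at most $c/\gamma(z)\le c\,n^{3/4}$. Therefore (6) and (11) give

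$$Y(t')-Y(t)=b(t)\,(y(u')-y(u))+O(\ell\,n^{-13/4}).$$

Since $1/c\le b\le c$, the errors of $\widehat b(t)$ and $\widehat a(t)$ are at most $c\,\ell^2n^{-3/4}\le\tau^{1/2}$.

Next we bound the interpolation errors. Let $t_Q$ be the center of $Q$, and put

$$F(\vartheta)=\frac{f(t_Q+r\vartheta)-f(z)}{\gamma(z)W},\quad\vartheta\in[-\tfrac12,\tfrac12]^d,\qquad\Phi(u)=\frac{\phi(Wu)-f(z)}{\gamma(z)W},\quad|u|\le1.$$

Both functions are bounded by two, and $1/2\le|\Phi'|\le2$. The Lipschitz constants of their gradients, their higher derivatives, and their top Hölder seminorms are at most $cW/\gamma(z)\le c$, because $r\le W$ and $s\ge2$. Hence $F$, $\Phi$, and $\sigma/W=\Phi^{-1}\circ F$ have $\mathrm{Lip}(s)$-norms at most $c$.

In the same variables $m$ and $g$ differ from constants by functions of $\mathrm{Lip}(s/2)$-norm at most $cW$, both on $Q$ and on the segment through $z$. By (6) the same holds for $a$ and $b$.

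Piecewise polynomial interpolation of fixed degree is stable, and it has error $O(k^{-s})$ on the unit ball of $\mathrm{Lip}(s)$ and $O(k^{-s/2})$ on that of $\mathrm{Lip}(s/2)$. Thus

$$|\widehat\sigma-\sigma|\le c\,Wk^{-s}+c\,n^{-8},\qquad|\widehat a-a|+|\widehat b-b|\le c\,Wk^{-s/2}+c\,\tau^{1/2}.$$

Now $W^2k^{-s}\le A(z)Wk^{-s}\le\tau$ gives the first two estimates. The third follows from (6), (11), and $|y|\le c\ell$. □

### 5.3. Properties of the adaptive design

Put $I_j=\phi_j([-W_1,W_1])$.

**Lemma 5.**

(a) *$|Y-\widehat Y|\le c\,\ell\,\eta^{1/2}$ outside $D_*$.*

(b) *Every small cube $Q$ is assigned to some $j$. The value of $f$ at its center lies within $c\,n^{-8}$ of $I_j$ and in no $I_i$ with $i<j$. The probe $(z_j,2W_1)$ serves $Q$, and $|\sigma|\le3W_1/2$ on $Q$.*

(c) *Steps 1 and 2 use $o(n/\ell)$ observations.*

*Proof.* Every cube examined in Step 1 has $\ell^{12}r^2>\eta/4$. Hence $r\ge1/n$ and $\ell^{12}r\ge n^{-1/2}$.

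Let $Q$ be steep. By (10), $\gamma(z)\ge\ell^{12}r/c$. Thus $\gamma$ and $A$ are constant on $2Q$ up to factors $1+o(1)$, and $|f-f(z)|\le(1+o(1))\,d\,\gamma(z)r$ there. It follows that $(z,2dr)$ is a probe that serves $Q$. Lemma 4 and (11) give (a) on the steep cubes of side less than $r_0$.

On a cube that is not steep, (10) gives $|\nabla f|\le c\,\ell^{12}r$. On a flat cube $f$ therefore varies by at most $c\eta$, and $m$ and $g$ by at most $c\eta^{1/2}$. This proves (a).

Within distance $r_0/2$ of $D_*$ we have $r_0\le A\le c$. Since $r_1=r_0^3$, all these points are admissible for all the probes $(z_j,W_1)$ and $(z_j,2W_1)$. The image under $f$ of the $j$-th cube of side $r_1$ lies in $I_j$. Lemma 3 now gives the first two claims in (b). Consequently $f(2Q)$ lies within $c\,r_2$ of $I_j$. Since $|\phi_j'|\ge r_0/c$ and $r_2=o(r_0W_1)$, the remaining claims follow.

An examined cube of side $r<r_0$ has a parent that is not steep. By the consequence of (4) stated there, the number of such cubes is at most $c\,\ell^{12(d-1)}/r$. Each has $A(z)\le c\,\ell^{12}r$. As $d<s$, it costs at most $c\,\ell^{29}(1+\ell^{12}r^2/\eta)$ observations. Summation over the dyadic values of $r$ gives

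$$\ell^c\,(\eta^{-1/2}+r_0/\eta)=o(n/\ell).$$

The cubes of side $r_0$ and the assignments cost $n^{o(1)}$ observations. The transfers in Step 2 cost at most $n^{(1+\delta)d/s+o(1)}$, and $(1+\delta)d/s<1$. □

The set $D_*$ is not empty, since $f$ is nonconstant. On a small cube $Q\subset D_j$ with center $t_Q$, Lemmas 4 and 5 give

$$\widehat b=(1+o(1))\frac g{g(z_j)},\qquad|\widehat\sigma-\sigma|\le n^{-1-\delta+o(1)},\qquad|\partial_{\mathbf e(t_Q)}\sigma|=(1+o(1))\frac{\gamma(t_Q)}{\gamma(z_j)}=n^{o(1)}.\tag{12}$$

Hence $|U_j|$, $\omega_j$, and $S$ are of the form $n^{o(1)}$, and $h_j=n^{-1+o(1)}$.

The next lemma expresses that almost no level is paid for twice.

**Lemma 6.** $S\le\|\beta_p\|_\lambda^\lambda+o(1)$.

*Proof.* Put $F_j=\phi_j(U_j)$. By (10)–(12),

$$\omega_j=(1+o(1))\,\|g\|_{p,j}\,|F_j|^{1/2}.$$

The sets $E_j=I_j\setminus\bigcup_{i<j}I_i$ are disjoint and have diameters at most $c\,r_1$. Every point of $F_j\cup f(D_j)$ lies within $c\,r_2$ of $f(t_Q)$ for some small cube $Q\subset D_j$. By Lemma 5(b),

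$$F_j\cup f(D_j)\subset E_j\cup Z,$$

where $Z$ consists of the points within distance $c\,r_2$ of an endpoint of some $I_i$. We have $J|Z|\le cJ^2r_2\le c\,r_1$.

Let $p<\infty$, and put $w=\beta_p^p\in L_1$ and $\theta=\lambda/p=1-\lambda/2$. Since $\nabla f\ne0$ on $D_*$, formula (3) gives

$$\|g\|_{p,j}^p\le\int_{E_j}w+\varepsilon_j,\qquad\sum_j\varepsilon_j\le\int_Zw+c\,r_0=o(1),$$

with $\varepsilon_j\ge0$. Also $|F_j|\le|E_j|+|Z|$. Subadditivity of powers less than one and Hölder's inequality yield

$$S\le\sum_j\Big(\int_{E_j}w\Big)^\theta|E_j|^{1-\theta}+o(1)=\int_{\bigcup E_j}\overline w^{\,\theta}+o(1),$$

where $\overline w$ is the mean of $w$ on each $E_j$. Approximating $w$ in $L_1$ by continuous functions shows that $\int_{\bigcup E_j}|\overline w-w|=o(1)$. Hence $S\le\int w^\theta+o(1)$, as claimed.

For $p=\infty$ we have $\lambda=2$, and $f(D_j)$ lies within $c\,r_1$ of every point of $E_j$. Therefore

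$$S\le\int_0^1\sup_{|x'-x|\le c\,r_1}\beta_\infty^2(x')\,dx+o(1).$$

The claim follows from upper semicontinuity and dominated convergence. □

Finally, let $B\subset[-4W_1,4W_1]$ be an interval with $1/n\le|B|\le n^{-2/3}$, and let $\phi_B$ be the chord of $\phi_j$ on $B$. Then $|\phi_j-\phi_B|\le c|B|^2$. By Lemma 1(a), (10), and (11), there are constants $m_B$ and $g_B$ such that, on $B$,

$$y_j=m_B+g_B\,X(\phi_B)+O(\ell|B|),\qquad g_B^2\,|\phi_B'|=(1+o(1))\,A(z_j).\tag{13}$$

The length of $\phi_B(B)$ lies between $n^{-2}$ and $n^{-1/2}$.

### 5.4. Upper bounds for reconstruction

Step 3 uses at most $\sum n_j+3r_2^{-d}$ observations. By Lemma 5(c) the total is at most $n$. Moreover $|\widehat Y|\le c\ell$, so the method runs to completion on $\Omega_n$.

For the analysis let $\widehat y_j$ interpolate $y_j$ at all points of $h_j\mathbb Z$. This does not change it on $U_j$. By Lemma 4 and (11),

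$$Y-\widehat Y=\widehat b\cdot(y_j-\widehat y_j)(\sigma)+O(\ell\,\eta^{1/2})\qquad\text{on }D_j.\tag{14}$$

Note that $\ell\,\eta^{1/2}=o(n^{-1/2})$.

Let $p<\infty$. Group the cells of $h_j\mathbb Z$ into blocks $B$ of $K=\lceil n^{1/4}\rceil$ consecutive cells. Then $|B|=n^{-3/4+o(1)}$, whereas $(A(z_j)h_j)^{1/2}=n^{-1/2+o(1)}$. Thus (13) and Lemma 1(c) give

$$N^p_{B,K}(y_j)\le(1+o(1))\,\kappa_p\,(A(z_j)h_j)^{1/2}.\tag{15}$$

Consider a segment that crosses a small cube $Q\subset D_j$ in direction $\mathbf e(t_Q)$. By (12), $\sigma$ maps it monotonically onto an interval of length $n^{o(1)}$, with a derivative that is constant up to a factor $1+o(1)$. The blocks that meet this interval have $1+o(1)$ times its length in total. So the right-hand side of (15) also bounds the normalized $L_p$-norm of $(y_j-\widehat y_j)(\sigma)$ on the segment, and hence on $Q$.

The functions $\widehat b$ and $\varrho+r_0$ are constant on $Q$ up to factors $1+o(1)$. Therefore

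$$\big\|\widehat b\cdot(y_j-\widehat y_j)(\sigma)\big\|_{p,j}\le(1+o(1))\,\kappa_p\,\omega_j\,n_j^{-1/2}.$$

By (7), the $\ell_p$-norm of the numbers $\omega_jn_j^{-1/2}$ is $(1+o(1))\,S^{1/\lambda}n^{-1/2}$. With (14) and Lemmas 5(a) and 6, we conclude that the $L_p$-error on $\Omega_n$ is at most

$$(1+o(1))\,\kappa_p\,\|\beta_p\|_\lambda\,n^{-1/2}.$$

The complement of $\Omega_n$ contributes less than any power of $1/n$, since the output is bounded by $n$ and $\|Y\|_\infty$ has all moments.

Let $p=\infty$. On the event of Lemma 1(d) the same argument gives this bound with an additional factor $1+10\varepsilon$. On the rest of $\Omega_n$, which has probability at most $n^{-\varepsilon}$, we use (11) in place of (15) and obtain the bound $c\,\ell\,n^{-1/2}$. Its contribution to $e_q$ is negligible. It remains to let $\varepsilon$ tend to zero.

### 5.5. Upper bounds for integration

Each interpolation subcube in Step 2 has side at least $n^{-2/3+o(1)}$. By (12) and Lemma 5(b), $\widehat\sigma$ is a nonconstant polynomial on it, and $\widehat b>0$. Hence $\mu_j$ has no atoms, and $T_j$ exists.

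There are at most $n^{2/3+o(1)}$ pairs $(j,B)$. The rule $\mathcal R_{B,K}$ uses $K^2+K+1$ points, so all rules together use at most $(1-3/\ell)n+n^{11/12+o(1)}$ observations. The final average uses at most $2n/\ell$. The result is bounded by $c\ell$, and again the method runs to completion on $\Omega_n$.

For a fixed realization in $\Omega_n$ the result is an unbiased estimate of $\int_DY\varrho$. Its variance is at most $V_1+V_2$, where

$$V_1=\sum_{j,B}\mu_j(B)^2\,N^{\mathrm{Int}}_{B,K_{j,B}}(y_j)^2,\qquad V_2=\lfloor n/\ell\rfloor^{-1}\int_D(Y-Y^\circ)^2\varrho.$$

We need some regularity of $\mu_j$. Its distribution function is $H=H_1+H_2+H_3$, where $H_1$ and $H_2$ belong to the images under $\sigma$ of $b\varrho\,dt$ and $(\widehat b-b)\varrho\,dt$ on $D_j$.

Consider one of the segments from Section 5.4. The image of $b\varrho\,dt$ on it has the density $b\varrho/|\partial_{\mathbf e(t_Q)}\sigma|$, transported to an interval. On this interval the density is bounded and Lipschitz continuous with constants $n^{o(1)}$. Likewise the image of Lebesgue measure has a density bounded by $n^{o(1)}$. Integrating over the segments and summing over the small cubes, we obtain from Lemma 4 and (12) that

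$$\operatorname{TV}(H_1')\le n^{o(1)},\qquad|H_2'|\le n^{-1/2+o(1)},\qquad|H_3|\le n^{-1-\delta+o(1)}.$$

Here $\operatorname{TV}$ is the total variation on $\mathbb R$. All three functions are constant on either side of $[-2W_1,2W_1]$. In particular $\mu_j(B)\le n^{o(1)}\Delta$.

The image of $\mu_j$ under $T_j$ has as its distribution function the piecewise linear interpolant $\overline H$ of $H$ on $\Delta\mathbb Z$. Since $T_j$ is monotone,

$$\int|T_j(u)-u|\,\mu_j(du)=\int|H-\overline H|\le n^{o(1)}\big(\Delta^2+\Delta\,n^{-1/2}+n^{-1-\delta}\big).$$

The sum over $j$ is at most $\eta$. Now (11) and Lemmas 4 and 5(a) give $\int_D(Y-Y^\circ)^2\varrho\le c\,\ell^2\eta$. Thus $V_2\le c/(\ell n^2)$.

By (13) and Lemma 1(c), for $K=K_{j,B}$,

$$N^{\mathrm{Int}}_{B,K}(y_j)\le(1+o(1))\,(A(z_j)\Delta/12)^{1/2}K^{-2}+c\,\ell\,\Delta\,n^{-1/16}.$$

We have $\sum_{j,B}\mu_j(B)^2\le n^{o(1)}\Delta$ and $\Delta^{3/2}=1/n$. Minkowski's inequality and the definition of $K_{j,B}$ therefore yield

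$$V_1^{1/2}\le(1+o(1))\,12^{-1/2}\,(S')^{3/2}\,n^{-1}+o(n^{-1}).$$

For each $j$ the cells $B$ have total length at most $|U_j|+2\Delta r_2^{-d}=(1+o(1))|U_j|$, and $\mu_j(\mathbb R)\le\|\widehat b\|_{1,j}$. Hölder's inequality gives $\sum_B\omega_{j,B}^{2/3}\le(1+o(1))\,\omega_j^{2/3}$. Hence $S'\le(1+o(1))S$, and Lemma 6 with $p=1$ proves the upper bound. The complement of $\Omega_n$ is negligible as before.

### 5.6. Lower bounds

We return to the original coordinates. The next lemma rests on the integration by parts used by Sacks and Ylvisaker (1966).

**Lemma 7.** *If $\psi$ is Lipschitz continuous and $\psi(0)=\psi(1)=0$, then $\psi\in H(R)$ and $\|\psi\|_R\le\|\psi'\|_2+c\,\|\psi\|_1$.*

*Proof.* Let $\psi$ be piecewise linear. By (A) and (B),

$$\psi=\int_0^1\psi'(u)\,R^{(1,0)}(u,\cdot)\,du+\int_0^1\psi(u)\,R^{(2,0)}(u+,\cdot)\,du.$$

By (C) the second term lies in $H(R)$ and has norm at most $c\|\psi\|_1$. The first term is a finite combination of functions $R(x,\cdot)$. Hence $\psi\in H(R)$, and its inner product with the first term is $\|\psi'\|_2^2$ by the reproducing property. Thus $\|\psi\|_R^2\le\|\psi'\|_2^2+c\|\psi\|_1\|\psi\|_R$, which gives the claim. The general case follows by interpolation, since balls in $H(R)$ are closed under pointwise convergence. □

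Consider any method and fix its random numbers. For known $m$, $g$, and $f$, observing $Y(t)$ amounts to observing $X(f(t))$. In addition we reveal $X$ at $\lceil n/\ell\rceil+1$ equidistant points, including $0$ and $1$. The set $T$ of all these points divides $[0,1]$ into at most $(1+o(1))n$ cells $I=[x_-,x_+]$ of length at most $\ell/n$.

Given the data, $X$ is Gaussian, with the same conditional covariance as if $T$ had been fixed in advance. See Traub, Wasilkowski, and Woźniakowski (1988, Chapter 6). By the Cauchy-Schwarz inequality, for a finite measure $\nu$ and a nonzero $\psi\in H(R)$ that vanishes on $T$,

$$\operatorname{Var}\Big(\int X\,d\nu\ \Big|\ \text{data}\Big)\ge\Big(\int\psi\,d\nu\Big)^2\Big/\|\psi\|_R^2.\tag{16}$$

Fix a continuous function $\beta\ne0$ with $0\le\beta\le\beta_p$. Since $\beta_p$ is continuous on an open set of full measure, $\|\beta\|_\lambda$ can be arbitrarily close to $\|\beta_p\|_\lambda$. So it suffices to prove the bounds with $\beta$ in place of $\beta_p$. Put $\beta_I=\min_I\beta$. Then $\sum_I\beta_I^\lambda|I|\to\|\beta\|_\lambda^\lambda$, uniformly in $T$.

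*Reconstruction with $p<\infty$.* Apply (16) and Lemma 7 to the tent function on $I$ with peak at $x$. The conditional variance of $X(x)$ is at least $(1-o(1))(x-x_-)(x_+-x)/|I|$. The $p$-th absolute moment of a normal variable is smallest about its mean. By (3), the conditional expectation of $\|Y-\widehat Y_n\|_p^p$ is therefore at least

$$(1-o(1))\,\kappa_p^p\sum_I\big(\beta_I^\lambda|I|\big)^{1+p/2}\ge(1-o(1))\,\kappa_p^p\,\|\beta\|_\lambda^p\,n^{-p/2},$$

where we have used Hölder's inequality.

*Integration.* We have $\int_Dg\,X(f)=\int X\,d\nu$ for a measure $\nu\ge\beta_1\,dx$. Take $\psi(x)=\beta_I(x-x_-)(x_+-x)/2$ on each cell, and put

$$V=\frac1{12}\sum_I\beta_I^2|I|^3\ge(1-o(1))\,\frac{\|\beta\|_{2/3}^2}{12\,n^2}.$$

Then $\int\psi\,d\nu\ge V=\|\psi'\|_2^2$ and $\|\psi\|_1\le c\,(\ell/n)^2=o(V^{1/2})$. By (16) the conditional variance of the integral is at least $(1-o(1))V$.

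*Reconstruction with $p=\infty$.* Fix $0<\varepsilon<1$. The numbers $v_I=\beta_I^2|I|$ are at most $c\ell/n$, and their sum tends to $\|\beta\|_2^2$. Hence at least $n^{1-o(1)}$ cells have $v_I\ge(1-\varepsilon)\|\beta\|_2^2/n$. For each of them choose $t_I$ such that $f(t_I)$ is the midpoint of $I$ and $g(t_I)\ge\beta_I$.

Reveal the values $Y(t_I)$ one after another. The tent function on $I$ vanishes at the other midpoints. So each value is conditionally normal with variance at least $(1-o(1))v_I/4$. With conditional probability at least $n^{-1+\varepsilon-o(1)}$ it differs from $\widehat Y_n(t_I)$ by more than

$$(1-\varepsilon)\,\|\beta\|_2\,\big(\ln n/(2n)\big)^{1/2}.$$

With probability tending to one this happens for some cell. Letting $\varepsilon$ tend to zero completes the proof of Theorem 1. □

## 6. Proof of Theorem 2

(i) Use Step 1 alone, with $r_0=1$ and $\eta=(\ell^{12d+31}/n)^{s/d}$. On $\Omega_n$ the cube $D$ is not steep, so $D_*$ is empty. The proof of Lemma 5(a) gives $\|Y-\widehat Y\|_\infty\le c\,\ell\,\eta^{1/2}$.

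By (4), at most $c\,\ell^{12d}$ cubes are examined for each of the $O(\ell)$ side lengths. By Lemma 4 and $d\ge s$, each costs at most $c\,\ell^{29}\eta^{-d/s}$ observations. The total is at most $c\,n/\ell\le n$. The complement of $\Omega_n$ is negligible as in Section 5.4.

(ii) We adapt the classical argument with random bumps, see Novak (1988). For $k\ge2$ choose $M_k=\lfloor2^{kd}/k^2\rfloor$ dyadic cubes of side $2^{-k}$, such that the cubes of all levels $k$ have disjoint interiors. This can be done successively because $\sum_{k\ge2}k^{-2}<1$.

Fix a smooth function with compact support in the open unit cube that equals one on the central cube of side $1/2$. Let $\psi_{k,i}$ be its copy on the $i$-th cube of level $k$. Put $a_k=a_0\,2^{-ks}/k$ and

$$f(t)=\frac14+\frac{t_1+\dots+t_d}{2d}+\sum_{k,i}\varepsilon_{k,i}\,a_k\,\psi_{k,i}(t),$$

where the $\varepsilon_{k,i}\in\{0,1\}$ are independent fair bits. Every such $f$ is twice continuously differentiable and belongs to $\mathrm{Lip}(s)$. For small $a_0>0$ its values lie in $[0,1]$ and all its first partial derivatives are positive. Hence (F) and (G) hold.

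Let $Z_{k,i}$ be the $L_1$-distance, on the corresponding cube, between the two versions of $X(f)$ for $\varepsilon_{k,i}=0$ and $\varepsilon_{k,i}=1$. It depends only on $X$. On the central part of the cube the difference of the two versions is normal, with variance at least $a_k/2$ for large $k$, by (9). Its absolute value is below $u\,a_k^{1/2}$ with probability at most $cu$. Apply Markov's inequality to the volume of the set where this occurs. We obtain a constant $\theta>0$ such that

$$P\big(Z_{k,i}\ge\theta\,2^{-kd}a_k^{1/2}\big)\ge7/8.$$

Call a cube *marked* if this event occurs. With probability at least $1/2$, at least $3M_k/4$ cubes of level $k$ are marked.

Let $n=\lfloor M_k/2\rfloor$. Condition on $X$, on the random numbers of $\widehat Y_n$, and on the bits of the other levels. Each observation depends on at most one bit of level $k$, which we reveal. The bits that are never revealed remain independent and fair. If $3M_k/4$ cubes are marked, then at least $M_k/4$ of these have unrevealed bits.

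On each such cube at least one value of the bit causes an $L_1$-error of $Z_{k,i}/2$ or more. With conditional probability at least $1/2$ this happens on at least half of them. Thus

$$P\big(\|Y-\widehat Y_n\|_1\ge\theta\,M_k\,2^{-kd}a_k^{1/2}/16\big)\ge1/4.$$

The threshold is at least $n^{-s/(2d)}(\ln n)^{-7/2}/c$, because $s\le d$. By Fatou's lemma for upper limits, there is a fixed sequence of bits for which the probability with respect to $X$ and the random numbers exceeds $1/5$ for infinitely many $k$. The corresponding $f$ has the required property. □
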